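# The Worst-Case Cost of Omitting Target Inspections in Minimizing Risk Models: A Cube Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a minimizing risk model one minimizes the probability that the total discounted reward of a Markov decision process does not exceed a target. The standard optimal policy inspects the remaining target at every stage. We determine how many inspections can be omitted when the system's state is still observed. The loss is the increase of the minimal risk, in the worst case over all models with a countable state space, finite action sets, a bounded countable reward set, and a given discount factor. For $n$ stages and $m\ge1$ omissions, placed adaptively by the decision maker, let $\rho=m/(n-1)^{1/3}$. We prove that (i) the loss tends to $0$ if and only if $\rho\to0$, (ii) it tends to $1$ if and only if $\rho\to\infty$, and (iii) as $\rho\to0$ it is asymptotic to $\kappa\rho$, where $\kappa=0.5835\ldots$ is given by the Airy function. For the infinite horizon model in which the $k$th inspection fails independently with probability $\theta_k$, the loss equals $1$ if and only if $\sum_k\theta_k^{3/2}=\infty$. The lower bounds come from finite models whose size grows exponentially with the number of stages. For finite models we give an algorithm whose guarantee approaches the constant $\kappa$.

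## 1. INTRODUCTION

We work with a stationary Markov decision process (MDP) in discrete time,

$$\Gamma=(S,A,W,P,\beta).$$

The set $S$ of states is countable, each state $i$ has a finite nonempty set $A(i)$ of actions, the rewards lie in a bounded countable set $W\subset\mathbb R$, and $0<\beta<1$. We write $X_k$, $\Delta_k$, and $R_k$ for the state, action, and reward of stage $k$. Action $a$ in state $i$ produces the next state $j$ and the reward $r$ with probability $p^a_{ijr}$. Thus the reward may be random even when the transition is known. Put

$$B_n=\sum_{k=1}^n\beta^{k-1}R_k,\qquad B=\sum_{k=1}^\infty\beta^{k-1}R_k .$$

Given an initial state $i$ and a target $x$, the risk of a policy is the probability of $\{B_n\le x\}$, or of $\{B\le x\}$ for the infinite horizon. Its infimum over all policies is denoted by $F_n^*(i,x)$, respectively $F^*(i,x)$.

This criterion was studied by White [2] and by Bouakiz and Kebir [3]. Wu and Lin [1] adjoin to the system's state the remaining target

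$$x_1=x,\qquad x_{k+1}=(x_k-R_k)/\beta ,$$

and obtain a finite horizon optimal policy which uses $(X_k,x_k)$ at every stage. Their Theorems 4 and 7 give conditions under which an optimal policy need never use the target. They do not consider policies between these extremes.

Ohtsubo and Toyonaga [4] give sufficient conditions for an infinite horizon optimal policy. Xu and Mannor [5], Brázdil et al. [6], and Randour, Raskin, and Sankur [7] give hardness results and algorithms. The policies in these algorithms follow the accumulated reward, possibly rounded, from stage to stage. Hau et al. [8] obtain optimal policies which ignore past rewards, but for entropic criteria. In other stochastic optimization problems, the value of observing outcomes has been studied as an adaptivity gap [9, 10], and a few rounds of observation sometimes give a good approximation [11]. We know of no earlier determination of the worst-case cost of omitting a given number of inspections under the risk criterion.

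In this paper we show that the use of the target at every stage in [1] can hardly be reduced. One can always omit $o(n^{1/3})$ of the inspections at vanishing cost. If the number of omissions is much larger than $n^{1/3}$, there are models in which the minimal risk rises from nearly $0$ to nearly $1$, however the omissions are placed. In particular, for large $n$, inspecting at 99% of the stages gives almost no guarantee.

Several tools have earlier sources. The second moment calculation for a random subset is standard in testing problems [15]. Trees with widely separated sizes were used for adaptivity gaps by Bansal and Nagarajan [10]. One omitted inspection resembles the choice of a price for a buyer of unknown value, and the distributions in the proof of Theorem 2 approximate the equal revenue distributions of robust pricing [13, 14]. The form of Theorem 2 parallels the theorem of Mertens and Zamir [12] on the maximal variation of a bounded martingale. Their answer involves a square root and the normal density evaluated at a quantile. Ours involves a cube root and the squared Airy function.

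Section 2 defines inspection policies and the loss. Section 3 treats the finite horizon model. Theorem 1 bounds the loss for all $n$ and $m$, and Theorem 2 finds its exact asymptotic form for each value of the optimal risk. Section 4 treats random failures of inspection in the infinite horizon model. Section 5 gives the algorithm.

## 2. INSPECTION POLICIES AND DEFINITIONS

The discount factor $\beta$ is fixed throughout. None of our bounds depends on it.

An *inspection policy* knows the initial pair $(i,x)$. At each stage $k\ge2$ it first sees $X_k$, then decides whether to inspect, and then chooses $\Delta_k$. An inspection reveals $x_2,\ldots,x_k$, or equivalently $R_1,\ldots,R_{k-1}$. Rewards are not otherwise revealed. All decisions may depend on everything seen so far and on an independent random seed.

For $0\le m\le n-1$, let $F_{n,m}(i,x)$ be the infimum of the $n$ stage risk over policies which almost surely omit at least $m$ of the inspections at stages $2,\ldots,n$. Then $F_{n,0}=F_n^*$. The case $m=n-1$ corresponds to choosing, for the given $(i,x)$, among the policies independent of targets in [1].

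*Remark 1.* The value $F_{n,m}$ is unchanged if an inspection reveals only the current target. Indeed, a policy uses no reward before its first inspection. If this occurs at stage $k$, the rest of the policy can be replaced by a nearly optimal one for the pair $(X_k,x_k)$, the remaining horizon, and the number of omissions still owed. The assertion follows by induction on $n$.

For $1\le m\le n-1$ put

$$N=n-1,\qquad \rho=\frac{m}{N^{1/3}},\qquad \Lambda_{n,m}=\sup\{F_{n,m}(i,x)-F_n^*(i,x)\}. \tag{1}$$

The supremum is over all models and all $(i,x)$. Let $\Lambda_{n,m}(s)$ be the same supremum under the restriction $1-F_n^*(i,x)=s$.

It is convenient to use success probabilities, indexed by the number $t$ of remaining opportunities to inspect:

$$V_{t,q}=1-F_{t+1,q},\qquad V_t=V_{t,0}.$$

Let $p^a_{ij}=\sum_rp^a_{ijr}$. Given $i,x,a$ and a state $j$ with $p^a_{ij}>0$, let $Y_j=(x-R)/\beta$, where $R$ has the law $p^a_{ijr}/p^a_{ij}$. We use two results of [1].

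By [1, Theorem 1], there is a deterministic $n$ stage optimal policy whose action at stage $k$ is a function of $(X_k,x_k)$. Moreover, $V_t(i,\cdot)$ is nonincreasing and

$$V_t(i,x)=\max_{a\in A(i)}\sum_jp^a_{ij}\,EV_{t-1}(j,Y_j),\qquad t\ge1. \tag{2}$$

By [1, Theorem 5(i)], with $b_n=\beta^n\inf W/(1-\beta)$,

$$\lim_{n\to\infty}F_n^*(i,x-b_n)=F^*(i,x). \tag{3}$$

**LEMMA 1.** *For $1\le q\le t-1$ and $a\in A(i)$,*

$$V_{t,q}(i,x)\ge\sum_jp^a_{ij}\max\Big\{\sup_yP(Y_j\le y)V_{t-1,q-1}(j,y),\ EV_{t-1,q}(j,Y_j)\Big\}.$$

*Consequently, $\Lambda_{n+1,m}\le\Lambda_{n,m}$.*

*Proof.* Take action $a$ and observe $j$. One option is to omit the inspection and follow a nearly optimal policy for $(j,y)$ with $q-1$ omissions. Given $j$, its success is independent of $Y_j$, and it implies success for the true target when $Y_j\le y$. The other option is to inspect and follow a nearly optimal policy for $(j,Y_j)$ with $q$ omissions. The last assertion follows from the second option and (2). ∎

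We now define the function which describes the loss. Let $\mathrm{Ai}$ be the Airy function, so that $\mathrm{Ai}''(u)=u\,\mathrm{Ai}(u)$, and let $\alpha=-2.3381\ldots$ be its largest zero. The function

$$\sigma(u)=\frac{1}{\mathrm{Ai}'(\alpha)^2}\int_u^\infty \mathrm{Ai}(v)^2\,dv=\frac{\mathrm{Ai}'(u)^2-u\,\mathrm{Ai}(u)^2}{\mathrm{Ai}'(\alpha)^2}$$

decreases from $1$ to $0$ on $[\alpha,\infty)$. Define

$$f(\sigma(u))=\frac{\mathrm{Ai}(u)^2}{\mathrm{Ai}'(\alpha)^2},\qquad f(0)=0,\qquad \kappa=\max_{[0,1]}f=0.5835\ldots . \tag{4}$$

Then $f$ is continuous on $[0,1]$, vanishes at both ends, and is positive and smooth inside. Differentiation gives $f'(\sigma(u))=-2\mathrm{Ai}'(u)/\mathrm{Ai}(u)$, and a second differentiation gives

$$f''(s)=-\frac{2s}{f(s)^2},\qquad 0<s<1. \tag{5}$$

We write $z_+=\max\{z,0\}$.

## 3. FINITE HORIZON MODEL

We begin with a general way to omit inspections. Each unseen reward is replaced by a fictitious one, drawn from the lower tail of its law.

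**LEMMA 2.** *Let $J$ be a random subset of $\{1,\ldots,N\}$, independent of the randomness of the system, and let $\gamma_1,\ldots,\gamma_N\in(0,1]$. Suppose that*

$$E\prod_{k\in J}\frac{1-\gamma_k}{\gamma_k}\mathbf 1\{u_k\le\gamma_k\}=cL(u),\qquad u\in(0,1)^N, \tag{6}$$

*where $0\le c\le1$ and $L$ is a probability density with $\int L^2\le K$. Put $\varepsilon=F_n^*(i,x)$. There is a policy which omits exactly the inspections at the stages $k+1$, $k\in J$, and whose success probability $v$ satisfies*

$$v\ge1-\varepsilon-(1-c)-\tfrac12\sqrt{K-1}, \tag{7}$$

$$\varepsilon+v\ge\min\{c/2,\ 1/(4K)\}. \tag{8}$$

*The policy need not know whether $k\in J$ before stage $k+1$.*

*Proof.* Generate the process from independent uniform variables $\zeta_k,U_k$ on $(0,1)$. The variable $\zeta_k$ determines $X_{k+1}$ from $(X_k,\Delta_k)$. The reward is $R_k=Q_k(U_k)$, where $Q_k$ is the nondecreasing quantile function of the reward given $(X_k,\Delta_k,X_{k+1})$.

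Fix a deterministic optimal policy $\pi^*$. Let $\varphi(u)$ be its success probability given $(U_1,\ldots,U_N)=u$. Then $0\le\varphi\le1$ and $\int\varphi=1-\varepsilon$.

For $k\notin J$ let $\tilde U_k=U_k$. For $k\in J$ let the policy draw $\tilde U_k$ independently and uniformly from $(0,\gamma_k)$. Run $\pi^*$ as if the rewards were $\tilde R_k=Q_k(\tilde U_k)$. This requires an inspection at stage $k+1$ only when $k\notin J$.

If $U_k\ge\gamma_k$ for all $k\in J$, then every true reward is at least the fictitious one. Given $J$, this event has probability $\prod_{k\in J}(1-\gamma_k)$. It is conditionally independent of the fictitious process, which does not use $U_k$ for $k\in J$. The conditional density of $(\tilde U_1,\ldots,\tilde U_N)$ is $\prod_{k\in J}\gamma_k^{-1}\mathbf 1\{u_k\le\gamma_k\}$. Hence (6) gives

$$v\ge c\int\varphi L .$$

By the Cauchy–Schwarz inequality,

$$\int\varphi L=1-\varepsilon+\int(\varphi-\tfrac12)(L-1)\ge1-\varepsilon-\tfrac12\sqrt{K-1}.$$

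Since $\int\varphi L\le1$, this proves (7). The same inequality gives $\int(1-\varphi)L\le\sqrt{K\varepsilon}$. Thus $v\ge c/2$ whenever $\varepsilon\le1/(4K)$, which proves (8). ∎

Our lower bounds use the following *covering game*. Take a finite rooted tree whose leaves all have depth $N$. Each internal node $w$ has ordered children $w_0,\ldots,w_d$ and a probability vector $(p_0,\ldots,p_d)$, both depending on $w$. Each leaf carries a number in $[0,1]$.

A player starts at the root. In each round a hidden index $I$ is drawn from the probability vector of the current node $w$, and the player moves to a child $w_l$ of his choice. The move *covers* if $l\ge I$. At the leaf a coin is tossed, whose success probability is the number on that leaf. The player wins if all $N$ moves cover and the coin succeeds. An inspection before the $k$th move reveals the first $k$ hidden indices.

**LEMMA 3.** *Every covering game is the $n$ stage risk problem of a finite model with $W\subset[-1,1]$. The $k$th move is the action of stage $k+1$, inspections in the game are inspections in the model, and winning is the event $B_n>x$. Moreover, $B=B_n$.*

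*Proof.* We define an integer payoff $G_w$ for plays starting at $w$, which is nonnegative exactly when the play is won. At a leaf, let $G_w=0$ if the coin succeeds and $G_w=-1$ otherwise. At an internal node choose integers $M_l$ such that $|G_{w_l}|\le M_l$ for all plays, and put

$$D^w_0=0,\qquad D^w_{l+1}=D^w_l+(D^w_l+1)M_l+1 .$$

If the hidden index is $I$ and the move is $l$, let

$$G_w=D^w_l-D^w_I+(D^w_l+1)G_{w_l}. \tag{9}$$

For $l<I$ we have $G_w\le-1$. For $l\ge I$ we have $0\le D^w_l-D^w_I\le D^w_l$, so that $G_w\ge0$ if and only if $G_{w_l}\ge0$. Thus the payoff has the required property.

Define multipliers by $C(\text{root})=1$ and $C(w_l)=C(w)(D_l^w+1)$. The states of the model are an initial state, the internal nodes, and an absorbing state with reward $0$. The initial state has one action, which leads to the root and pays $-D_I^{\rm root}$, with $I$ drawn at the root. At a node $w$ of depth $k-1$, action $l$ acts as follows.

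- If $w_l$ is internal, the action leads to $w_l$ and pays $\beta^{-k}\big(C(w)D^w_l-C(w_l)D^{w_l}_I\big)$, with $I$ drawn at $w_l$.
- If $w_l$ is a leaf, the action leads to the absorbing state and pays $\beta^{-k}\big(C(w)D^w_l+C(w_l)G_{w_l}\big)$.

Expanding (9) gives $B=B_n=G_{\rm root}$, so we take $x=-1$. The states are determined by the moves and reveal nothing else. For $k\le N$, given the moves, $R_k$ and the $k$th hidden index determine each other. Finally, multiply the rewards and the target by a small positive constant. ∎

**LEMMA 4.** *In a covering game, let $\Psi(w,q)\ge0$ be defined for all nodes $w$ and $0\le q\le m$. Suppose that at each leaf $\Psi(w,0)$ is at least the number on the leaf, and that at each internal node*

$$\sum_lp_l\max_{l'\ge l}\Psi(w_{l'},q)\le\Psi(w,q),\qquad 0\le q\le m, \tag{10}$$

$$(p_0+\cdots+p_l)\,\Psi(w_l,q-1)\le\Psi(w,q),\qquad 0\le l\le d,\quad 1\le q\le m. \tag{11}$$

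*Then a policy with at least $m$ omissions wins with probability at most $\Psi(\mathrm{root},m)$.*

*Proof.* After $k$ rounds let $w^k$ be the current node and $q_k\ge0$ the number of omissions still owed. Consider

$$\mathbf 1\{\text{the first }k\text{ moves cover}\}\,\Psi(w^k,q_k).$$

The seed and the first $k-1$ hidden indices determine whether the player inspects in round $k$. If he does not, they also determine his move. Hence the displayed process is a supermartingale: use (11) when the inspection is omitted and $q_{k-1}\ge1$, and (10) otherwise. Since $q_N=0$, its final expectation is at least the probability of winning. ∎

**EXAMPLE 1.** Let $e_1,\ldots,e_N\in[0,1]$, and put

$$\Theta=\sum_ke_k^3,\qquad H=\frac12\sum_ke_k^2+\frac\Theta4 .$$

Take a binary tree. In round $k$ the hidden index is $1$ (an accident) with probability $e_k/2$, and $0$ otherwise. Move $1$ (a repair) costs $e_k$, and move $0$ is free. A leaf carries $1$ if the total cost along its path is at most $H$, and $0$ otherwise. So the player must repair every accident at once, within the budget $H$.

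A player who always inspects can repair exactly the accidents. By Markov's inequality and the bound $\exp(y)-1\le y+y^2$ on $[0,1]$,

$$F_n^*(i,x)\le\exp\Big(-\frac H4+\sum_k\frac{e_k}2\Big(\frac{e_k}4+\frac{e_k^2}{16}\Big)\Big)=\exp(-\Theta/32). \tag{12}$$

For later use let $\mu_k=1-\frac{e_k}{2}\big(1-\exp(-e_k/4)\big)$. From $1-\exp(-y)\ge y-y^2/2$ we get

$$\exp(H/4)\prod_k\mu_k\le\exp(5\Theta/64). \tag{13}$$

Jensen's inequality gives $\mu_k\ge\exp(-e_k^2/8)\ge\exp(-e_k/8)$. Therefore

$$1-e_k/2\le\exp(-e_k/4)\le\mu_k\exp(-e_k/8). \tag{14}$$

The first main result locates the threshold.

**THEOREM 1.** *Let $n\ge2$ and $1\le m\le n-1$. Then*

(i) $\Lambda_{n,m}\le2\rho$;

(ii) $\frac14\exp(-2\rho^{3/2})\le1-\Lambda_{n,m}\le2\exp(-\rho^{3/2}/32)$;

(iii) *there are a finite model and a pair $(i,x)$ for which*

$$F_n^*(i,x)\le\exp(-\rho^{3/2}/32),\qquad F_{n,m}(i,x)\ge1-\exp(-\rho^{3/2}/32).$$

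*Proof.* In Lemma 2, let $J$ be uniform among the subsets of size $m$, and let every $\gamma_k$ equal $\gamma$. Then (6) holds with $c=(1-\gamma)^m$ and $L(u)=E\prod_{k\in J}\gamma^{-1}\mathbf 1\{u_k\le\gamma\}$. Let $J'$ be an independent copy of $J$. A fixed set of size $d$ lies in $J'$ with probability at most $(m/N)^d$. Hence

$$\int L^2=E\gamma^{-|J\cap J'|}\le\sum_{d=0}^m\binom md\Big(\frac1\gamma-1\Big)^d\Big(\frac mN\Big)^d\le\exp\Big(\frac{m^2}{N\gamma}\Big).$$

For (i) we may assume $\rho\le1$. Take $\gamma=N^{-1/3}$. Then $1-c\le\rho$, and we may take $K=\exp(\rho^2)\le1+2\rho^2$. Now (7) gives (i).

Next take $\gamma=\frac12\sqrt{m/N}$. Then $c\ge\exp(-2m\gamma)=\exp(-\rho^{3/2})$, and we may take $K=\exp(2\rho^{3/2})$. Now (8) gives the left inequality of (ii).

For (iii), use Example 1 with every $e_k$ equal to $\bar e=\sqrt{m/N}$, and write $\mu$ for the common value of the $\mu_k$. Then $\Theta=m\bar e=\rho^{3/2}$, and (12) is the first assertion. For a node $w$ of depth $k$ put

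$$\Psi(w,q)=\mu^{N-k}\exp\Big(\frac{H-\mathrm{cost}(w)}4-\frac{q\bar e}8\Big),$$

where $\mathrm{cost}(w)$ is the cost of the path to $w$. The condition at the leaves holds, (10) is an equality, and (11) follows from (14). By Lemma 4 and (13), the probability of winning with $m$ omissions is at most

$$\exp(5\Theta/64-\Theta/8)\le\exp(-\Theta/32).$$

This proves (iii), which implies the right inequality of (ii). ∎

The second main result gives the exact loss below the threshold.

**THEOREM 2.** *Let $f$ and $\kappa$ be given by (4). If $m\ge1$ and $n$ vary so that $\rho\to0$, then*

$$\Lambda_{n,m}(s)/\rho\to f(s)\quad\text{uniformly for }s\in[0,1].$$

*In particular, $\Lambda_{n,m}\sim\kappa\,m\,n^{-1/3}$. The same holds if the suprema are restricted to finite models.*

*Proof.* Fix $\eta\in(0,1/4)$. Below, $o(1)$ denotes a quantity which tends to $0$ with $\rho$, at a rate depending only on $\eta$. Note that $N\ge\rho^{-3}\to\infty$.

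*Upper bound.* Put

$$h(s)=\frac{f((1-\eta)s)}{1-\eta}+\eta,\qquad M=|f'(1-\eta)|.$$

The function $h$ is continuous and concave on $[0,1]$, and $h\ge\eta$. By (5) and concavity,

$$-h''(y)\ge\frac{2y}{h(y)^2}\quad(0<y\le1),\qquad h(z)\le h(s)+M(s-z)\quad(z\le s). \tag{15}$$

Let $t_0=\lceil\eta N\rceil$. For $t_0\le t\le N$ and $0\le q\le m$ define

$$\tau_t=t-t_0+\frac{\eta^3t_0}8,\qquad \lambda_t=(1+\eta)\tau_t^{-1/3},\qquad \Phi_{t,q}(s)=s-q\lambda_th(s). \tag{16}$$

For small $\rho$ we have $m\le t_0$, and

$$m\lambda_t=o(1),\qquad \frac m{\tau_t}=o(1),\qquad \frac{\lambda_{t-1}}{\lambda_t}=1+\frac{1+o(1)}{3\tau_t}\quad(t>t_0). \tag{17}$$

Each $\Phi_{t,q}$ is convex and $\Phi_{t,q}(0)\le0$, so its positive part is nondecreasing. We prove by induction on $t$ that, for small $\rho$ and in every model,

$$V_{t,q}(i,x)\ge\Phi_{t,q}(V_t(i,x)). \tag{18}$$

For $q=0$ this is an equality. For $t=t_0$ it follows from Theorem 1(i), because $\lambda_{t_0}h\ge2t_0^{-1/3}$.

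Let $t>t_0$ and $q\ge1$. We claim that every random variable $Z$ in $[0,1]$ with mean $s$ satisfies

$$\max\Big\{\sup_{0\le z\le1}P(Z\ge z)\,\Phi_{t-1,q-1}(z)_+,\ E\Phi_{t-1,q}(Z)\Big\}\ge\Phi_{t,q}(s). \tag{19}$$

Suppose that the first term is smaller than $c=\Phi_{t,q}(s)$. Then $c>0$, and so $g=\lambda_th(s)$ is smaller than $s$. For $z\le s$, (15) gives

$$\Phi_{t-1,q-1}(z)-c\ge\big(q\lambda_t-(q-1)\lambda_{t-1}\big)h(s)-(1+m\lambda_{t-1}M)(s-z).$$

By (17), the right side is at least $(1-\delta)g-(1+\delta)(s-z)$ for some $0\le\delta=o(1)$. Put

$$z_0=s-\frac{1-\delta}{1+\delta}\,g>0 .$$

For $z_0\le z\le s$ we then have $c+z-z_0\le\Phi_{t-1,q-1}(z)\le z$. Our supposition therefore gives

$$P(Z<z)\ge1-\frac c{\Phi_{t-1,q-1}(z)}\ge\frac{z-z_0}z .$$

Integrating in $z$, we obtain

$$E(y-Z)_+\ge\frac{(y-z_0)^2}{2y},\qquad z_0\le y\le s. \tag{20}$$

By Taylor's formula and concavity,

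$$h(s)+h'(s)(Z-s)-h(Z)\ge\int_{z_0}^s(-h''(y))(y-Z)_+\,dy .$$

Take expectations and use (15) and (20). This yields

$$h(s)-Eh(Z)\ge\int_{z_0}^s\frac{(y-z_0)^2}{h(y)^2}\,dy\ge\frac{(s-z_0)^3}{3(h(s)+Mg)^2}=(1-o(1))\frac{(1+\eta)^3}{3\tau_t}\,h(s).$$

Comparison with (17) shows that $\lambda_{t-1}Eh(Z)\le\lambda_th(s)$ for small $\rho$. Hence $E\Phi_{t-1,q}(Z)\ge c$, and (19) is proved.

Now choose an action attaining the maximum in (2), and let $Z_j=V_{t-1}(j,Y_j)$. Since $V_{t-1}(j,\cdot)$ is nonincreasing, the supremum of $P(Y_j\le y)$ over the $y$ with $V_{t-1}(j,y)\ge z$ equals $P(Z_j\ge z)$. For such $y$, the induction hypothesis gives $V_{t-1,q-1}(j,y)\ge\Phi_{t-1,q-1}(z)_+$. It also gives $EV_{t-1,q}(j,Y_j)\ge E\Phi_{t-1,q}(Z_j)$. By Lemma 1, (19), and convexity,

$$V_{t,q}(i,x)\ge\sum_jp^a_{ij}\Phi_{t,q}(EZ_j)\ge\Phi_{t,q}(V_t(i,x)).$$

This proves (18). Taking $t=N$ and $q=m$, we conclude that for small $\rho$

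$$\Lambda_{n,m}(s)\le m\lambda_Nh(s)\le\rho\,(1+\eta)(1-2\eta)^{-1/3}h(s). \tag{21}$$

*Lower bound.* Put $\bar h=(f-\eta)_+$. This is a Lipschitz function whose support is a compact subset of $(0,1)$. Let $d=\lceil1/\eta\rceil$, and for $0\le t\le N$ let

$$\bar\tau_t=t+\eta N,\qquad \bar\lambda_t=(1+\eta)^{-2}\bar\tau_t^{-1/3}.$$

As before, $m\bar\lambda_t=o(1)$ and $\bar\lambda_{t-1}/\bar\lambda_t=1+(1+o(1))/(3\bar\tau_t)$.

We construct a covering game whose nodes have labels $(t,s)$, where $t$ is the number of rounds left. The root has label $(N,s_0)$, with $s_0\in[0,1]$ arbitrary. A leaf $(0,s)$ carries the number $s$. If $t\ge1$ and $\bar h(s)=0$, the node $(t,s)$ has the single child $(t-1,s)$. If $\bar h(s)>0$, put $g=(1+\eta)\bar\lambda_t\bar h(s)$. The node then has the children $(t-1,z_l)$, $0\le l\le d$, where

$$z_l=s+\frac{(d+1)g^2}{2ds}-\frac{lg}d,\qquad p_0=1-\frac gs,\qquad p_1=\cdots=p_d=\frac g{ds}. \tag{22}$$

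For small $\rho$ the $p_l$ form a probability vector, $z_l\in(0,1)$, and $|z_l-s|\le g$. The variable $Z$ which equals $z_l$ with probability $p_l$ satisfies

$$EZ=s,\qquad \operatorname{Var}Z\le\frac{g^3}{d^3s}\sum_{l=1}^dl^2\le\frac{(1+\eta)^2g^3}{3s}. \tag{23}$$

We apply Lemma 4 with

$$\Psi((t,s),q)=s-q\bar\lambda_t\bar h(s).$$

For small $\rho$ this is nondecreasing in $s$ and vanishes at $s=0$, so it is nonnegative. The condition at the leaves holds. Where $\bar h(s)=0$, (10) and (11) are equalities. Assume that $\bar h(s)>0$.

Since $z_l$ decreases with $l$, (10) follows from the inequality $\bar\lambda_{t-1}E\bar h(Z)\ge\bar\lambda_t\bar h(s)$. By Taylor's formula, (5), (23), and $\bar h\le f$,

$$E\bar h(Z)\ge Ef(Z)-\eta\ge\bar h(s)-(1+o(1))\frac{s\operatorname{Var}Z}{f(s)^2}\ge\bar h(s)\Big(1-\frac{1+o(1)}{3(1+\eta)\bar\tau_t}\Big).$$

This gives the required inequality for small $\rho$.

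For (11), write $\psi_l=\Psi((t-1,z_l),q-1)$. Then $\psi_l=(1+o(1))s$. Since $\bar\lambda_{t-1}\ge\bar\lambda_t$, $\bar h$ is Lipschitz, and $m\bar\lambda_t=o(1)$, we also have

$$\psi_l\le s-\frac{lg}d-(q-1)\bar\lambda_t\bar h(s)+o(1)g .$$

Therefore

$$(p_0+\cdots+p_l)\psi_l=\psi_l-\frac{(d-l)g}{ds}\psi_l\le s-(q-1)\bar\lambda_t\bar h(s)-(1-o(1))g .$$

By the choice of $g$, this is at most $\Psi((t,s),q)$ for small $\rho$. Thus (11) holds.

A player who always inspects and moves to the child with the hidden index wins with probability $s_0$, by (23). Lemma 4 with $m=0$ shows that this is optimal. With $m$ omissions the probability of winning is at most $s_0-m\bar\lambda_N\bar h(s_0)$. Lemma 3 now gives a finite model showing that

$$\Lambda_{n,m}(s_0)\ge\rho\,(1+\eta)^{-7/3}(f(s_0)-\eta)_+ . \tag{24}$$

As $\eta\to0$, the coefficients of $\rho$ in (21) and (24) converge uniformly to $f$. This completes the proof. ∎

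**COROLLARY 1.** *There is an absolute constant $c_0>0$ such that*

$$c_0\min\{\rho,1\}\le\Lambda_{n,m}\le2\rho,\qquad 1\le m\le n-1.$$

*Along any sequence of such pairs $(n,m)$, we have $\Lambda_{n,m}\to0$ if and only if $\rho\to0$, and $\Lambda_{n,m}\to1$ if and only if $\rho\to\infty$.*

*Proof.* By Theorem 2 there is $\rho_0\in(0,1]$ such that $\Lambda_{n,m}\ge\kappa\rho/2$ whenever $\rho\le\rho_0$. If $\rho>\rho_0$, keep $m$ fixed and increase $n$ until the ratio in (1) is first at most $\rho_0$. It is then at least $\rho_0/2$, so Lemma 1 gives $\Lambda_{n,m}\ge\kappa\rho_0/4$. The other assertions follow from this and Theorem 1. ∎

*Remark 2.* The exponent $1/3$ can be read from (22) and (23). An omission costs about $g$ whatever move is made, while the conditional variance of the optimal success probability is only of order $g^3$. This probability is a bounded martingale, so its total variance is bounded. Over $n$ stages, $g$ can therefore be of order $n^{-1/3}$.

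*Remark 3.* The upper bounds hold in every model. The models giving the lower bounds depend on $n$, have exponentially many states, and use rewards on widely separated scales. We do not claim the lower bounds for models of bounded size or bounded precision. It is also essential that rewards are random given the transition, as [1] permits. Otherwise the states and actions determine the target.

## 4. INFINITE HORIZON MODEL

In this section the omissions are imposed on the decision maker. Let $\theta=(\theta_k,\ k\ge1)$ be a sequence in $[0,1]$. The inspection at stage $k+1$ fails with probability $\theta_k$, independently of everything else. A failure is noticed when it occurs and reveals nothing. A successful inspection reveals all past targets.

Let $F_\theta(i,x)$ be the infimum of the probability of $\{B\le x\}$ under this restriction, and put

$$\Lambda_\theta=\sup\{F_\theta(i,x)-F^*(i,x)\},\qquad \Theta=\sum_{k\ge1}\theta_k^{3/2}\in[0,\infty].$$

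The supremum is again over all models and all $(i,x)$.

**THEOREM 3.** (i) *We have $\Lambda_\theta\le2\Theta^{2/3}$ and*

$$\tfrac14\exp(-2\Theta)\le1-\Lambda_\theta\le2\exp(-\Theta/32).$$

(ii) *The equality $\Lambda_\theta=1$ holds if and only if $\Theta=\infty$. In that case, for every $\varepsilon>0$ there are a finite model and a pair $(i,x)$ with $F^*(i,x)\le\varepsilon$ and $F_\theta(i,x)\ge1-\varepsilon$.*

*Proof.* We first bound $\Lambda_\theta$ from above, and may assume $0<\Theta<\infty$. Apply Lemma 2 with horizon $n$ and target $x-b_n$, and let $J$ be the set of $k\le N$ for which the inspection at stage $k+1$ fails. Since $B\ge B_n+b_n$, success in this problem implies $B>x$ under any continuation. If $\theta_k\gamma_k<1$ for all $k$, then (6) holds with

$$c=\prod_{k\le N}(1-\theta_k\gamma_k),\qquad L(u)=\prod_{k\le N}\Big(1-\theta_k'+\frac{\theta_k'}{\gamma_k}\mathbf 1\{u_k\le\gamma_k\}\Big),$$

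where $\theta_k'=\theta_k(1-\gamma_k)/(1-\theta_k\gamma_k)\le\theta_k$. Hence

$$\int L^2=\prod_{k\le N}\Big(1+(\theta_k')^2\,\frac{1-\gamma_k}{\gamma_k}\Big)\le\exp\Big(\sum_k\frac{\theta_k^2}{\gamma_k}\Big).$$

Indices with $\theta_k=0$ contribute nothing, and for them we take $\gamma_k=1$. For the other indices we make two choices.

If $\Theta<1$, take $\gamma_k=\theta_k^{1/2}\Theta^{-1/3}\le1$. Then $1-c\le\Theta^{2/3}$, and we may take $K=\exp(\Theta^{4/3})\le1+2\Theta^{4/3}$. Use (7) and let $n\to\infty$. By (3), we obtain $\Lambda_\theta\le2\Theta^{2/3}$. For $\Theta\ge1$ this bound is trivial.

For any finite $\Theta$, take $\gamma_k=\theta_k^{1/2}/2$. Then $c\ge\exp(-\Theta)$, and we may take $K=\exp(2\Theta)$. Now (8) and (3) give $1-\Lambda_\theta\ge\frac14\exp(-2\Theta)$.

For the bound from below, use Example 1 with $e_k=\theta_k^{1/2}$, $k\le N$, and put $\Theta_N=\sum_{k\le N}\theta_k^{3/2}$. Since $B=B_n$, (12) gives $F^*(i,x)\le\exp(-\Theta_N/32)$. Under any policy consider

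$$T_k=\mathbf 1\{\text{the first }k\text{ moves cover}\}\exp\Big(\frac{H-\mathrm{cost}(w^k)}4\Big).$$

If the inspection in round $k$ succeeds, the conditional mean of $T_k$ is at most $\mu_kT_{k-1}$. If it fails, the move does not depend on the new hidden index, and (14) bounds the conditional mean by $\mu_k\exp(-e_k/8)T_{k-1}$. Winning implies $T_N\ge1$. Using (13) and $1-\exp(-e_k/8)\ge15e_k/128$, we obtain

$$1-F_\theta(i,x)\le\exp(H/4)\prod_{k\le N}\mu_k\Big(1-\frac{15}{128}\theta_ke_k\Big)\le\exp(-5\Theta_N/128)\le\exp(-\Theta_N/32).$$

Letting $N\to\infty$ completes the proof of (i). Assertion (ii) follows from (i) and these finite models. ∎

**EXAMPLE 2.** Let $\theta_k=\delta k^{-p}$ with $0<\delta\le1$ and $p\ge0$. If $p\le2/3$, the worst-case loss is $1$ for every $\delta$. If $p>2/3$, the loss in every model is at most $2\delta\big(\sum_kk^{-3p/2}\big)^{2/3}$. For $2/3<p\le1$ this bound holds although infinitely many inspections fail almost surely.

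## 5. ALGORITHM

Assume now that $S$ and $W$ are finite. The upper bound in Theorem 2 is then achieved by an explicit policy. Fix $\eta\in(0,1/4)$, let $\rho$ be small enough for the proof of (18), and take $h$, $t_0$, and $\Phi_{t,q}$ from that proof. The policy keeps a working target $y$, the number $t$ of remaining opportunities to inspect, and the number $q$ of omissions owed.

**ALGORITHM.**

*Step 1.* Compute the step functions $V_0,\ldots,V_N$ and their optimal decision rules by the algorithm of [1, Section 5]. Set $y=x$, $t=N$, and $q=m$.

*Step 2.* In the current state $i$, take an action which is optimal for $V_t(i,y)$, and observe the next state $j$. Let $Y=(y-R)/\beta$, where $R$ has the conditional law of the unseen reward, and calculate $s=EV_{t-1}(j,Y)$. If $q\ge1$ and some possible value $y'$ of $Y$ satisfies

$$P(Y\le y')\,\Phi_{t-1,q-1}\big(V_{t-1}(j,y')\big)_+\ge\Phi_{t,q}(s), \tag{25}$$

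omit the inspection, replace $y$ by $y'$, and decrease $q$ by one. Otherwise inspect, and replace $y$ by the realized value of $Y$. Decrease $t$ by one. Repeat this step until $t=t_0$.

*Step 3.* From the current state and working target, follow the policy of Lemma 2, with a uniformly chosen set of $q$ among the remaining $t_0$ inspections and with every $\gamma_k=t_0^{-1/3}$.

Since $Y$ takes finitely many values, the supremum in (19) equals the maximum of the left side of (25). When (25) fails for every $y'$, (19) shows that inspecting preserves the guarantee. Hence the induction proving (18) applies to this policy. It omits exactly $m$ inspections, and its risk is at most

$$F_n^*(i,x)+\rho\,(1+\eta)(1-2\eta)^{-1/3}\,h\big(1-F_n^*(i,x)\big).$$

The coefficient of $\rho$ tends to $f(1-F_n^*(i,x))\le\kappa$ as $\eta\to0$. By Theorem 2, no policy can guarantee a smaller limiting coefficient over all finite models.

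## REFERENCES

1. C. Wu and Y. Lin, Minimizing risk models in Markov decision processes with policies depending on target values, *J. Math. Anal. Appl.* **231** (1999), 47–67.
2. D. J. White, Minimizing a threshold probability in discounted Markov decision processes, *J. Math. Anal. Appl.* **173** (1993), 634–646.
3. M. Bouakiz and Y. Kebir, Target-level criterion in Markov decision processes, *J. Optim. Theory Appl.* **86** (1995), 1–15.
4. Y. Ohtsubo and K. Toyonaga, Optimal policy for minimizing risk models in Markov decision processes, *J. Math. Anal. Appl.* **271** (2002), 66–81.
5. H. Xu and S. Mannor, Probabilistic goal Markov decision processes, in "Proceedings of IJCAI," 2011.
6. T. Brázdil, T. Chen, V. Forejt, P. Novotný, and A. Simaitis, Solvency Markov decision processes with interest, in "Proceedings of FSTTCS," LIPIcs Vol. 24, pp. 487–499, 2013.
7. M. Randour, J.-F. Raskin, and O. Sankur, Percentile queries in multi-dimensional Markov decision processes, arXiv:1410.4801.
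8. J. L. Hau, M. Petrik, M. Ghavamzadeh, and R. Russel, RASR: Risk-averse soft-robust MDPs with EVaR and entropic risk, arXiv:2209.04067.
9. B. C. Dean, M. X. Goemans, and J. Vondrák, Approximating the stochastic knapsack problem: The benefit of adaptivity, *Math. Oper. Res.* **33** (2008), 945–964.
10. N. Bansal and V. Nagarajan, On the adaptivity gap of stochastic orienteering, arXiv:1311.3623.
11. A. Agarwal, S. Assadi, and S. Khanna, Stochastic submodular cover with limited adaptivity, in "Proceedings of SODA," 2019.
12. J.-F. Mertens and S. Zamir, The maximal variation of a bounded martingale, *Israel J. Math.* **27** (1977), 252–276.
13. D. Bergemann and K. H. Schlag, Pricing without priors, *J. Eur. Econ. Assoc.* **6** (2008), 560–569.
14. V. Carrasco, V. Farinha Luz, N. Kos, M. Messner, P. Monteiro, and H. Moreira, Optimal selling mechanisms under moment conditions, *J. Econom. Theory* **177** (2018), 245–279.
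15. L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, On combinatorial testing problems, *Ann. Statist.* **38** (2010), 3063–3092.
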